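# Simulated Annealing with Outdated Values in Wireless Networks: A Dichotomy for Optimality under Message Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed simulated annealing (SA) requires each link to know the states of its neighbors. When a message is lost, the simplest response is to use the last value heard. Kwak and Shroff pointed out that the optimality of this practice had never been established. We determine when it is optimal. For every class of objectives closed under sums, nonnegative weights and single-link terms, Gibbs annealing with outdated values finds every unique maximizer if and only if the class is supermodular under some ordering of the power levels. This is also the boundary between the polynomial-time and NP-hard classes. On the supermodular side, message drops act at most like a bounded external field, and Hajek's cooling constant still suffices. On the other side, any positive drop rate can send the algorithm to a wrong state with probability tending to one. For pairwise interference, we show that no memoryless local rule that takes improving moves at a constant rate avoids failure. For weighted sum-rate maximization, outdated values preserve optimality on every conflict graph, but give no approximation guarantee for three links with Shannon rates.

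## I. Introduction

Power control, channel assignment and link scheduling all ask a network to maximize a sum of local objectives over a large discrete set. Simulated annealing [1], [2] suits these problems well. One link changes its state at a time, it needs only the states of nearby links, and slow cooling leads to a global optimum [3].

The guarantee assumes that each link knows the current states of its neighbors, which a wireless channel cannot ensure. Kwak and Shroff [4] studied this problem for a *reactive* implementation, in which the updating link polls its neighbors and replaces missing replies by pessimistic bounds. They contrasted it with the *proactive* implementations of [5], [6], in which links announce their states and fall back on stored values when an announcement is lost. They observed that outdated values bias the stationary distribution, and left open whether optimality survives [4, Sec. VII].

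The question cannot be treated as a small perturbation. Uphill moves become exponentially rare during cooling, while drops do not. At low temperature, drops are by far the more frequent source of randomness.

Our contributions are the following.

1. We prove that outdated values preserve optimality for all supermodular objectives and for max-weight scheduling on all conflict graphs. Cooling need not be slowed, and the drops may be adaptive (Theorems 1 and 2).
2. We prove a dichotomy. Among classes of objectives that allow arbitrary single-link terms, the supermodular classes are the only ones for which optimality survives (Theorem 3).
3. We show that the failure is not specific to the Gibbs rule. For on/off links with pairwise interference, every memoryless local rule that responds promptly to its stored values fails (Theorem 4). A rule that hesitates succeeds on every objective (Proposition 2).

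Section II reviews earlier work and Section III gives the preliminaries. Section IV describes the algorithm and shows how it can fail. Section V states the main results, Section VI discusses their scope, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

Gibbs sampling with stale reads has been analyzed under Dobrushin-type conditions [7], [8]. These conditions require weak interactions, so they fail during cooling. Akyol and Vasconcelos [9] study coordination games over noisy links, and obtain Gibbs-like behavior at high temperature or when payoffs are averaged over the channel.

At low temperature, the closest work concerns log-linear learning, which is Gibbs sampling in a potential game. Simultaneous updates can destroy the selection of the potential maximizer [10], [11], and so can the permanent loss of one observation [12]. Some failure under outdated values is therefore to be expected. Selection is restored when simultaneous updates [11] or link failures [13] become exponentially rare as the temperature falls. Alós-Ferrer and Netzer [14] proved robustness to the revision process for symmetric supermodular games with two actions. Theorem 1 needs no symmetry, allows any number of levels, and covers outdated values at a constant drop rate. We know of no earlier converse like Theorem 3.

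For conflict graphs, CSMA has been studied with collisions [15] and with imperfect carrier sensing [16]. In those models a link senses the channel afresh. Here a wrong value persists, and different links can hold different values for the same neighbor.

Several of our tools are borrowed. Comparison with a supermodular potential is the method of Okada and Tercieux [17]. Lemma 1 is a radius–coradius argument [18]. Lemma 2 is a history-dependent version of the principle that bounded factors in transition rates do not affect annealing [19]. The ordering step in Theorem 3 follows ideas from [20], [21]. Theorem 4 is in the spirit of impossibility results for uncoupled dynamics [22].

## III. Preliminaries

### A. System model and objective

**Network model.** There are $n$ links, and link $i$ selects a level $x_i$ from a finite set $\mathcal M$. The objective $f:\mathcal M^n\to\mathbb R$ is a sum of local terms. The neighbor set $N_i$ consists of the other links that share a term with $i$. Unless stated otherwise, $f$ has a unique maximizer $x^*$.

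**Main objective.** The standard example is the weighted sum rate $f(x)=\sum_i w_ic_i(x)$ with $w_i>0$. In the *SINR model*,

$$c_i(x)=\log_2\Big(1+\frac{g_{ii}x_i}{n_0+\sum_{j\ne i}g_{ji}x_j}\Big).$$

In the *conflict graph model*, $\mathcal M=\{0,1\}$ and $c_i(x)=x_i\prod_{j\sim i}(1-x_j)$, where $\sim$ is adjacency in an undirected graph. We also use the on/off *pairwise model*

$$f(x)=\sum_i r_ix_i+\sum_{i<j}J_{ij}x_ix_j. \tag{1}$$

Here $r_i$ is the reward of link $i$, and *pairwise interference* means that all $J_{ij}\le0$.

Suppose that the levels of each link are totally ordered. Then $f$ is *supermodular* if $f(b,x_{-i})-f(a,x_{-i})$ is nondecreasing in $x_{-i}$ for every $i$ and all $a<b$. We write $|x|$ for the sum of the ranks of the levels $x_i$.

### B. Simulated annealing

In each slot, the Gibbs sampler picks a link $i$ uniformly at random and draws its new level from

$$G_i^f(a\mid x)=\frac{e^{\beta f(a,x_{-i})}}{\sum_b e^{\beta f(b,x_{-i})}}. \tag{2}$$

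This depends only on the levels in $N_i$. Unless stated otherwise, the cooling schedule is $\beta(t)=\log(t+1)/d$.

The *depth* $d^*(f)$ is the least $D\ge0$ such that every $x$ can be joined to $x^*$ by single-link changes along which $f\ge f(x)-D$. Hajek [3] identified $d^*(f)$ as the critical value of $d$ for classical SA.

**Definition 1.** An algorithm is *annealing-optimal* for $f$ if, for all large $d$ and every initial state, $\mathbb P\{X(t)=x^*\}\to1$.

This implies the time-averaged notion used in [4].

## IV. The Proactive Implementation and Its Challenge

### A. Implementation structure

Each link $i$ stores a *view* $V^i$, which holds the last level it heard from each neighbor. We model the proactive approach as follows.

> **Algorithm 1: Outdated-value SA (OSA), in slot $t$**
>
> **Pick phase.** A link $i$ is chosen uniformly at random.
>
> **Decision phase.** Link $i$ draws $X_i(t)$ from $G_i^f(\cdot\mid V^i)$.
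>
> **Messaging phase.** Link $i$ announces $X_i(t)$, whether or not it changed. The links in a set $S(t)\subseteq N_i$ hear it and update their views.

The state of the system consists of all levels and views. It is *consistent* if every stored value is correct.

Our positive results assume only that, for some $q>0$,

$$\mathbb P\{S(t)=N_i\mid \text{the past, the pick and the new level}\}\ge q. \tag{3}$$

Drops may otherwise be correlated, time-varying and adaptive. In particular, (3) covers the drop distributions of [4]. Our negative results use *independent drops*, where each neighbor misses each announcement independently with probability $p\in(0,1)$.

### B. The challenge with outdated values

Consider three on/off links in the SINR model, with $n_0=1$ and weights $(W,\,W-0.1,\,1)$, where $W\ge1$. Let $g_{11}=g_{22}=3$, $g_{12}=g_{21}=2$ and $g_{33}=1$. All gains between link 3 and the other two links equal $21W$. The objective takes the following values.

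| Active links | $\{1\}$ | $\{1,2\}$ | $\{2\}$ | $\{3\}$ | none | 3 and any other |
|---|---|---|---|---|---|---|
| $f$ | $2W$ | $2W-0.1$ | $2W-0.2$ | $1$ | $0$ | $<1/2$ |

Without drops, moving from $\{1\}$ to $\{3\}$ means giving up almost $2W$. A single drop removes this barrier. Link 2 switches on and link 1 switches off, each at a loss of $0.1$. Link 2 misses the announcement of link 1 and also switches off, believing that this improves $f$. Link 3 then takes the channel.

**Proposition 1.** *In this network, under independent drops with any $p\in(0,1)$ and for any $d\ge0.2$, OSA converges in probability to $\{3\}$. It thus attains a fraction $1/(2W)$ of the optimum.*

## V. Optimality with Outdated Values

### A. Supermodular objectives

The main idea is to track, for each link, the highest level that it holds or that any neighbor attributes to it. One fully delivered announcement resets this envelope. For supermodular $f$, the envelope is dominated by a Gibbs sampler that refuses each downward move with probability $1-q$.

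**Theorem 1.** *Let $f$ be supermodular, and let the channel satisfy (3).*

*(a) Fix $\beta$, and let $\pi^\pm(x)\propto e^{\beta f(x)}q^{\mp|x|}$. For every nondecreasing $h$,*

$$\mathbb E_{\pi^-}h\ \le\ \liminf_t\mathbb E\,h(X(t))\ \le\ \limsup_t\mathbb E\,h(X(t))\ \le\ \mathbb E_{\pi^+}h.$$

*(b) Under cooling with any $d>d^*(f)$, OSA satisfies $\mathbb P\{X(t)=x^*\}\to1$.*

The bias is thus bounded by an external field of strength $\log(1/q)$, whatever the temperature, the weights and the size of the network.

The comparison also reaches objectives that are not supermodular. The standard linear programming relaxation of (1) [23] maximizes, over $z\in[0,1]^n$,

$$L(z)=\sum_ir_iz_i+\sum_{J_{ij}>0}J_{ij}\min(z_i,z_j)+\sum_{J_{ij}<0}J_{ij}[z_i+z_j-1]^+ .$$

**Corollary 1.** *Assume (3). If every maximizer of $L$ has $z_i=a$ for some $a\in\{0,1\}$, then $\mathbb P\{X_i(t)=a\}\to1$ for all large $d$.*

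### B. Conflict graphs

A different mechanism protects scheduling on a conflict graph. The first link to disturb a successful transmission has correct information about that transmission, so it accounts for the full loss.

**Theorem 2.** *In the conflict graph model, on any graph and any channel satisfying (3), OSA satisfies $\mathbb P\{X(t)=x^*\}\to1$ for every $d>d^*(f)$.*

Together with Proposition 1, this shows that the choice of capacity model decides whether outdated values are safe.

### C. The dichotomy

Let $\Gamma$ be any set of real-valued functions of finitely many levels. A *$\Gamma$-objective* has the form

$$f(x)=\sum_ir_i(x_i)+\sum_ew_e\,\phi_e(x_e).$$

Here the functions $r_i$ are arbitrary, $w_e\ge0$, $\phi_e\in\Gamma$, and each $e$ is a tuple of distinct links.

**Theorem 3.** *For every $\mathcal M$ and $\Gamma$, exactly one of the following holds.*

1. *Some total order on $\mathcal M$ makes every function in $\Gamma$ supermodular. OSA is then annealing-optimal for every $\Gamma$-objective with a unique maximizer, on every channel satisfying (3).*
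2. *There are a $\Gamma$-objective with a unique maximizer and a suboptimal configuration $y$ with the following property. Under independent drops with any $p\in(0,1)$, we have $\mathbb P\{X(t)=y\}\to1$ for all large $d$. Moreover, $\liminf_t\mathbb P\{X(t)=y\}>0$ for every nondecreasing unbounded schedule $\beta(t)$.*

For finite rational-valued $\Gamma$, maximizing $\Gamma$-objectives takes polynomial time when such an order exists, and is NP-hard otherwise [24], [21]. Among these classes, outdated values therefore remove the guarantee of SA exactly in the NP-hard cases. Theorem 2 is consistent with this, because conflict graph objectives do not allow arbitrary single-link terms.

There is also a version for a fixed topology.

**Corollary 2.** *Fix a graph and $p\in(0,1)$. Under independent drops, OSA is annealing-optimal for all pairwise interference objectives supported on the graph and having a unique maximizer if and only if the graph is bipartite.*

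### D. Other update rules

One might hope to replace (2) by a rule designed for outdated values. Consider model (1), with the pick and messaging phases unchanged.

A *rule of radius $\rho$* lets the picked link switch on with a probability that is an arbitrary function of $t$, its own level and its view. This function may differ between links. It may be designed with knowledge of the graph, all $J_{ij}$, the drop probability, and the rewards of the links within $\rho$ hops.

The rule is *responsive* if there is a $\delta>0$ such that, in every slot, a picked link whose view has a unique best level takes that level with probability at least $\delta$. The Gibbs rule is responsive, has radius zero, and is annealing-optimal when there are no drops.

**Theorem 4.** *For every $\rho$ there are eight pairwise interference objectives on a graph of degree four, differing only in their rewards and each having a unique maximizer, with the following property. Under independent drops with any $p\in(0,1)$, no responsive rule of radius $\rho$ achieves $\mathbb P\{X(t)=x^*\}\to1$ from every initial state for all eight.*

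Responsiveness cannot be omitted, as an adaptation of the rare-update idea of [11] shows.

**Proposition 2.** *Let $f$ be any objective with a unique maximizer, assume (3), and let $1/2<\alpha<1-d^*(f)/d$. Modify OSA so that the picked link redraws its level only with probability $(t+1)^{-\alpha}$, but always announces. Then $\mathbb P\{X(t)=x^*\}\to1$.*

## VI. Discussion

A designer can use stored values without further precautions for conflict graphs and supermodular objectives. In the SINR model this is unsafe, even if drops are very rare. Repeating each announcement a fixed number of times does not help, since it only changes $p$. Safe alternatives include polling, as in [4], and hesitation, which by Proposition 2 works whenever $d>2d^*(f)$.

Uniqueness of the maximizer is needed in Theorem 1(b). For the supermodular objective $-x_1(1-x_2)$, both links are indifferent at the maximizer $(0,1)$. One drop then leads to the suboptimal configuration $(1,0)$ at no perceived loss.

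The results have some limits. The cooling guarantees are asymptotic, and their constants can grow quickly with $n$. Theorems 1–3 concern the Gibbs rule. Theorem 4 concerns convergence in probability, and it excludes protocols with acknowledgments, timestamps or additional memory.

## VII. Conclusion

We have answered the question, raised in [4], of whether annealing stays optimal with outdated values. It does for supermodular objectives and for conflict graphs, at the usual cooling rate. It fails in the SINR model and in every non-supermodular class that allows arbitrary single-link terms. For pairwise interference, no responsive memoryless local rule repairs the failure.

## Appendix

We first prove one criterion for failure and one for convergence. The history up to slot $t$ is denoted by $\mathcal F_t$. Constants may depend on the instance, the channel and $d$, but not on time.

A *script* is a finite sequence of slots with prescribed picks, new levels and sets $S(t)$. A slot in which link $i$ takes level $a$ has *cost* $\max_bf(b,V^i)-f(a,V^i)$. The cost of a script is the sum over its slots. A *local maximum* is a configuration that no single-link change improves.

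**Lemma 1.** *Assume independent drops. Suppose that every single-link change from $y$ lowers $f$ by at least $c_{\rm out}$. Suppose also that, from every consistent local maximum, some script of cost at most $c_{\rm in}<c_{\rm out}$ leads to the consistent state $y$. Then for every nondecreasing unbounded schedule, $\liminf_t\mathbb P\{X(t)=y\}>0$. If $\sum_te^{-c_{\rm in}\beta(t)}=\infty$, the probability tends to one.*

*Proof.* From any state, let each link in turn take a best level and be heard by all. The state is then consistent, and further improving best responses lead to a local maximum. These slots cost nothing, and neither does staying at $y$. Hence there is an $M$ such that every state has a script of length exactly $M$ and cost at most $c_{\rm in}$ that ends in the consistent state $y$.

Put $A_t=e^{-c_{\rm in}\beta(t)}$ and $B_t=e^{-c_{\rm out}\beta(t)}$. Such a script, started after slot $t$, has probability at least $cA_{t+M}$. The consistent state $y$ is left in slot $t$ with probability at most $|\mathcal M|B_t$. So the probability $e_t$ of not being in that state satisfies

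$$e_{t+M}\le(1-cA_{t+M})\,e_t+CB_{t+M}+C(B_t-B_{t+M}).$$

Here $B_{t+M}=o(A_{t+M})$, and the last term is summable. If $\sum A_t=\infty$, then by monotonicity the sum diverges along each residue class modulo $M$. Iterating the inequality gives $e_t\to0$.

Otherwise $\sum B_t<\infty$. The consistent state $y$ is then reached at a late time with positive probability, and is never left with probability at least $1/2$. ∎

**Lemma 2.** *Let $f$ have a unique maximizer $x^*$ on a finite set $\Omega$, and let $H:\Omega^2\to[-\infty,\infty)$ be symmetric. Suppose that each $x$ is joined to $x^*$ by a path whose edges satisfy $H\ge f(x)-D$, where $0\le D<d$.*

*Let $Z(t)$ be an adapted process with values in $\Omega\cup\{\partial\}$, and let $t^+$ be the first slot after $t$ with $Z\in\Omega$. Suppose that for some $\kappa,\gamma>0$ and all large $t$:*

*(i) $\mathbb E[t^+-t\mid\mathcal F_t]\le\kappa$.*

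*(ii) If $Z(t)=x\in\Omega$ and $y\ne x$, then $\mathbb P\{Z(t^+)=y\mid\mathcal F_t\}$ is within a factor $\kappa$ of $e^{-\beta(t)(f(x)-H(x,y))}$.*

*(iii) If $Z(t)=x^*$, then $\mathbb P\{Z(t+1)=\partial\mid\mathcal F_t\}\le e^{-\gamma\beta(t)}$.*

*Then $\mathbb P\{Z(t)=x^*\}\to1$.*

*Proof.* Decrease $\gamma$ so that $f(x)\le f(x^*)-\gamma$ for all $x\neq x^*$. Fix a large $T$, let $\beta=\beta(T)$, and define rates $Q_0(x,y)=e^{-\beta(f(x)-H(x,y))}$. On $[T/2,T]$, the schedule varies by a bounded amount. The probabilities in (ii) are therefore within a constant factor $\kappa'$ of $Q_0$ on this interval. Let $\mathcal Q$ be the compact set of generators whose off-diagonal entries are within a factor $\kappa'$ of $Q_0$. All of them are irreducible.

*Bounds uniform over $\mathcal Q$.* The generator $Q_0$ is reversible with weights $e^{\beta f}$ and conductances $e^{\beta H}$. Its stationary odds against $x^*$ are $O(e^{-\beta\gamma})$. From any start, its mean time at $z$ before hitting $x^*$ is at most $e^{\beta f(z)}$ times the effective resistance between $z$ and $x^*$. By the path assumption, this is at most $|\Omega|e^{\beta D}$.

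By the matrix-tree formulas [25], stationary odds and mean hitting times are ratios of polynomials in the rates, with nonnegative coefficients and degree less than $|\Omega|$. Both bounds therefore hold throughout $\mathcal Q$, up to constants.

*A common Lyapunov function.* Choose $Q\in\mathcal Q$ with the largest stationary odds $\lambda$ against $x^*$, and let $\tau(x)$ be its mean hitting time of $x^*$. Then $Q\tau=-1$ off $x^*$. Averaging under the stationary law gives $Q\tau(x^*)=\lambda$.

We claim that $Q'\tau\le Q\tau$ for every $Q'\in\mathcal Q$. If this failed at $x$, we could replace row $x$ of $Q$ by that of $Q'$. Averaging under the stationary law $\pi'$ of the resulting generator would give $0>\lambda\pi'(x^*)-(1-\pi'(x^*))$, contradicting the choice of $\lambda$.

Hence, between successive visits to $\Omega$ starting in $[T/2,T]$, the process $\tau(Z)$ has drift at most $-1$ off $x^*$ and at most $\lambda$ at $x^*$. Also $\max\tau=O(T^{D/d})$ and $\lambda=O(T^{-\gamma/d})$.

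*Conclusion.* For $s\in[T/2,T)$, let $\theta_s$ be the first slot after $s$ with $Z=x^*$, capped at $T+1$. By the drift bound, the expected number of visits to $\Omega$ strictly between $s$ and $\theta_s$ is at most $\mathbb E[\tau(Z(s^+))\mid\mathcal F_s]$. So by (i),

$$\mathbb E[\theta_s-s-1\mid\mathcal F_s]\le\mathbb E[s^+-s-1\mid\mathcal F_s]+\kappa\,\mathbb E[\tau(Z(s^+))\mid\mathcal F_s].$$

This is always $O(T^{D/d})$. If $Z(s)=x^*$, it is $O(T^{-\gamma/d})$ by (i), (iii) and the drift bound. Decompose according to the last visit to $x^*$ after $\lceil T/2\rceil$, if there is one, and apply Markov's inequality:

$$\mathbb P\{Z(T)\ne x^*\}\le O(T^{D/d-1})+\sum_{T/2\le s<T}\frac{O(T^{-\gamma/d})}{T-s}\longrightarrow0.\qquad∎$$

**Proof of Proposition 1.** When link 3 is active with another link, $f\le(6W+1)/(21W\ln2)<1/2$. The other table entries are immediate. The local maxima are $\{1\}$ and $\{3\}$, and every change from $\{3\}$ loses at least $1/2$.

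The script in Section IV-B costs $0.2$. One more slot, in which link 1 stays off and is heard by all, makes the state consistent at no cost. Lemma 1 applies with $c_{\rm in}=0.2$ and $c_{\rm out}=1/2$. ∎

**Lemma 3.** *Assume (3). Let $\bar f$ be supermodular, with $\bar f-f$ nondecreasing. Then OSA can be coupled with a Markov chain $U(t)\ge X(t)$ that makes the Gibbs updates for $\bar f$, except that it accepts each downward move only with probability $q$. If $\bar f$ has a unique maximizer $z$ and $d>d^*(\bar f)$, then $\mathbb P\{U(t)=z\}\to1$.*

*Proof.* For $v\le u$, the function

$$a\mapsto\bar f(a,u_{-i})-f(a,v_{-i})=[\bar f(a,u_{-i})-\bar f(a,v_{-i})]+(\bar f-f)(a,v_{-i})$$

is nondecreasing. Hence $G_i^{\bar f}(\cdot\mid u)$ has a nondecreasing likelihood ratio with respect to $G_i^f(\cdot\mid v)$, and dominates it stochastically.

Let $q_t\ge q$ be the conditional probability in (3). When $S(t)=N_i$, mark the slot with probability $q/q_t$. Each slot is then marked with probability exactly $q$, independently of the past, the pick and the draw.

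Start $U$ at the top configuration. When link $i$ is picked, use one uniform variable and inverse distribution functions to draw both $X_i(t)$ and a level $a\sim G_i^{\bar f}(\cdot\mid U)$. Set $U_i=a$ if the slot is marked, and $U_i=\max(U_i,a)$ otherwise. This is the chain in the statement.

We claim that $U_j$ is at least $X_j$ and every stored copy of $X_j$. If this holds before a slot, then the view of $i$, completed by the true levels outside $N_i$, lies below $U$. Hence $X_i(t)\le a$. In a marked slot, all copies become $X_i(t)$. In an unmarked slot, each copy is either unchanged or equal to $X_i(t)$. The claim follows by induction.

For the last assertion, apply Lemma 2 to $Z=U$ and $\bar f$. For $u,u'$ differing only at $i$, set

$$H(u,u')=\bar f(u)+\bar f(u')-\max_a\bar f(a,u_{-i}), \tag{4}$$

and set $H=-\infty$ for other pairs. Conditions (i)–(iii) are immediate. Any single-link step $u\to u'$ can be routed through a best level of that link, along edges with $H\ge\min(\bar f(u),\bar f(u'))$. So we may take $D=d^*(\bar f)$. ∎

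**Proof of Theorem 1.** Reversing all the orders preserves supermodularity, so it suffices to prove upper bounds. Take $\bar f=f$ in Lemma 3. This gives $\mathbb P\{X(t)\le x^*\}\to1$, and (b) follows.

For (a), let $P$ be the transition matrix of $U$. It is irreducible and aperiodic. The construction above realizes it by order-preserving random maps, so $Ph$ is nondecreasing whenever $h$ is.

Obtain a generator $\tilde Q$ from $P-I$ by multiplying the rate of each upward move $u\to u'$ by $q^{1-|u'|+|u|}\ge1$. For such a move,

$$\frac{\tilde Q(u,u')}{\tilde Q(u',u)}=e^{\beta(f(u')-f(u))}q^{|u|-|u'|}=\frac{\pi^+(u')}{\pi^+(u)}.$$

So $\pi^+$ is stationary for $\tilde Q$. For nondecreasing $h$ we have $(P-I)h\le\tilde Qh$, and hence $\mathbb E_{\pi^+}Ph\le\mathbb E_{\pi^+}h$. Iterating,

$$\lim_t\mathbb E\,h(U(t))=\lim_k\mathbb E_{\pi^+}P^kh\le\mathbb E_{\pi^+}h.$$

Since $X(t)\le U(t)$, this proves (a). ∎

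**Proof of Corollary 1.** Let $K$ be the set of links satisfying the hypothesis. The function $L$ is the sum of the concave envelopes of the terms of $f$, so its definition commutes with exchanging the two levels of a link. We may thus assume that $z_K=0$ in every maximizer. By averaging maximizers, choose one, $z^*$, with $0<z_j^*<1$ for all $j\notin K$.

The derivative of $L$ at $z^*$ in a direction $x_K\in\{0,1\}^K$ is

$$\ell(x_K)=\sum_{i\in K}\Big(r_i+\sum_{j\notin K}J_{ij}^+\Big)x_i+\sum_{i<j\in K}J_{ij}^+x_ix_j,$$

where $J_{ij}^+=\max(J_{ij},0)$. Since $L$ is piecewise linear and all its maximizers vanish on $K$, we have $\ell(x_K)<0$ for $x_K\ne0$.

Put $\bar f(x)=\ell(x_K)+B\sum_{j\notin K}x_j$ with $B$ large. Then $\bar f$ is supermodular, $\bar f-f$ is nondecreasing, and the unique maximizer of $\bar f$ vanishes on $K$. Apply Lemma 3. ∎

**Proof of Theorem 2.** Let $\Omega$ be the set of maximal independent sets, which contains $x^*$. Put $Z(t)=X(t)$ if the state is consistent and $X(t)\in\Omega$, and $Z(t)=\partial$ otherwise. We verify Lemma 2 with $H(I,J)=w(I\cap J)$, where $w(\cdot)$ denotes total weight.

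*Condition (i).* Picking each link once, with full delivery, makes the state consistent. We can then switch off colliding links one at a time, and afterwards switch on unblocked links. None of these moves lowers $f$. So $\Omega$ is reached within $3n$ slots with probability at least $(q/2n)^{3n}$. This gives (i), also at stopping times, with some constant $\kappa_0$.

*Lower bound in (ii).* From $I$, switch off $I\setminus J$ and then switch on $J\setminus I$, with full delivery. No intermediate set is maximal. This has probability at least $(q/2n)^ne^{-\beta(t+n)w(I\setminus J)}$.

*Upper bound in (ii).* Let $Z(t)=I$. Call $k\in I$ *intact* as long as neither $k$ nor any link conflicting with it has changed level since slot $t$. All stored copies of those levels are then correct. Suppose that a change by link $i$ ends the intact status of a nonempty set $B$.

- If $i$ is intact, then $B=\{i\}$. Link $i$ sees all its conflicting links off, so its perceived loss is $w_i$.
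- Otherwise $i$ conflicts with every member of $B$ and is switching on. In its view it obtains no rate, destroys the rate of each member of $B$, and helps no link. Its perceived loss is at least $w(B)$.

In either case, the event has conditional probability at most $e^{-\beta(t)w(B)}$ in each slot. By (i), the conditional probability that the next set lost is $B$, and that it is lost by slot $t^+$, is at most $\kappa_0e^{-\beta(t)w(B)}$.

If $Z(t^+)=J$, the successive lost sets are disjoint and cover $I\setminus J$. Multiplying the bounds and summing over the finitely many such sequences gives $O(e^{-\beta(t)w(I\setminus J)})$.

*Condition (iii).* Any change from a maximal independent set ends the intact status of some member. So we may take $\gamma=\min_iw_i$.

*Paths.* Take a path $I=x^0,\dots,x^m=x^*$ of single-link changes with $f\ge f(I)-d^*(f)$. The sets of successful links in consecutive configurations are nested. Indeed, a link that switches on either succeeds and disturbs no one, or fails and can only remove others. Extend the successful set of $x^l$ to some $I_l\in\Omega$. Then

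$$w(I_l\cap I_{l+1})\ge\min(f(x^l),f(x^{l+1})),$$

so we may take $D=d^*(f)$. ∎

**Proof of Theorem 3.** If the order exists, Theorem 1 gives the first alternative and excludes the second. Suppose that no such order exists.

*Step 1: a frustrated cycle.* Choose $\phi\in\Gamma$ and two of its argument positions, and fix the levels at the remaining positions. For ordered pairs $(a,b)$ and $(a',b')$ of distinct levels, call

$$\phi(b,b')-\phi(a,b')-\phi(b,a')+\phi(a,a')$$

a *mixed difference*. Reversing either pair changes its sign.

Orient each two-element subset of $\mathcal M$ arbitrarily. Form a signed multigraph on these subsets, allowing loops, with an edge of the corresponding sign for each nonzero mixed difference. We claim that some closed walk has an odd number of negative edges.

If not, we can reorient the subsets along a spanning forest so that all edges are positive. The new orientation is a tournament on $\mathcal M$. For each arc $(a',b')$, each function $a\mapsto\phi(a,b')-\phi(a,a')$ is nondecreasing along arcs, and hence constant on strongly connected components. So a pair inside a component has only zero mixed differences.

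The components of a tournament are linearly ordered by its arcs. Refine this order to a total order on $\mathcal M$. Only pairs inside components can change orientation, so all mixed differences of increasing pairs are nonnegative. Every $\phi\in\Gamma$ is then supermodular, a contradiction.

Traversing the walk three times if necessary, we may assume that its length $k$ is at least 3. Create one link for each of its $k$ positions. Label the two levels at position $l$ by $z_l\in\{0,1\}$, choosing the labels successively so that the first $k-1$ mixed differences are positive. The last one, between links $k$ and $1$, is then negative.

*Step 2: the objective.* For each edge of the walk, apply its function $\phi$ to the two links, with new auxiliary links in the remaining positions. The *designated* levels are the two labeled levels of each cycle link and the fixed level of each auxiliary link.

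On designated levels, each such term equals its mixed difference times the product of the two labels, plus an affine function. By choosing positive weights and single-link terms, we can make the objective on designated levels equal to

$$F(z)=2\sum_{l<k}z_lz_{l+1}-z_1z_k-\sum_l(b_l+\epsilon)z_l. \tag{5}$$

Here $\epsilon=1/(2k)$, $b_1=b_k=0$, $b_{k-1}=3$, and all other $b_l=2$. Penalize each non-designated level by more than one plus the oscillation of all the preceding terms. Then local maxima use only designated levels, and any change from designated levels to a non-designated one loses at least 1.

Consider the path $1,2,\dots,k$. In (5), the gain from $z_l=1$ over $z_l=0$ is at least $1-\epsilon$ if all path neighbors of $l$ equal 1. Otherwise it is at most $-\epsilon$. So the only local maxima are $\mathbf 0$ and $\mathbf 1$. Since $F(\mathbf 0)=0$ and $F(\mathbf 1)=-1/2$, the unique maximizer is $\mathbf 0$. Let $y=\mathbf 1$, for which $c_{\rm out}=1-\epsilon$.

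*Step 3: the script.* Start from the consistent state $\mathbf 0$, and deliver every message except the one indicated.

1. Link 1 takes label 1, and link $k$ misses the announcement. This costs $\epsilon$.
2. Links $2,\dots,k-2$ take label 1 in turn, at cost $\epsilon$ each.
3. Link $k$ takes label 1. It believes that $z_1=0$, so this costs $\epsilon$.
4. Link $k-1$ takes label 1, and then link 1 keeps label 1 and announces again. Both slots cost nothing.

The script ends in the consistent state $y$ and costs $(k-1)\epsilon<1-\epsilon$. Lemma 1 gives the second alternative. ∎

**Proof of Corollary 2.** On a bipartite graph, reversing the order of the levels on one side makes the objective supermodular, so Theorem 1 applies.

Otherwise, take a cycle of odd length $k$. Substitute $z_l=x_l$ for odd $l$ and $z_l=1-x_l$ for even $l$ in (5). All pair coefficients become negative. Give the other edges coefficient zero and the other links reward 1. The proof of Theorem 3 then applies. ∎

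**Proof of Theorem 4.** Place $n=6(2\rho+1)$ links on a ring, with indices modulo $n$. The three even-numbered links $i_k=kn/3$ are spaced so that no link is within $\rho$ hops of two of them. For $\sigma\in\{-1,1\}^3$, let

$$f_\sigma(x)=\sum_i\big(4x_i-3x_ix_{i+1}-x_ix_{i+2}\big)+\frac1{10}\sum_{k=1}^3\sigma_kx_{i_k}.$$

*The maximizers.* Let $D_1=\#\{i:x_i=x_{i+1}\}$ and $D_2=\#\{i:x_i\ne x_{i+2}\}$. The first sum equals $(3n-3D_1+D_2)/2$. We have $D_2\le2D_1$, and $D_1$ is even. So the first sum is at least 1 larger at the two alternating configurations than at any other.

The second sum varies by at most $0.3$. Hence the unique maximizer activates the even links if $\sigma_1+\sigma_2+\sigma_3>0$, and the odd links otherwise. Call the other alternating configuration *wrong*.

*One deviation can reverse the ring.* Suppose that a link sees $A$ active links at ring distance one and $B$ at ring distance two. Its gain from being on is $4-3A-B$, up to $\pm0.1$. Its unique best level is on if $A=0$ or $(A,B)=(1,0)$, and off if $A=2$ or $(A,B)=(1,2)$.

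Let any link $i$ deviate from a consistent alternating state, and then pick links $i+1,\dots,i+n-1$ in turn. Let each of these $n$ announcements reach only the two links at ring distance one. Each subsequent link sees a change at distance one and none at distance two, so switching is its unique best choice.

Now pick every link once more, with full delivery. Each link sees $A\in\{0,2\}$, and its unique best choice is to stay. The system enters the opposite consistent alternating state exactly $M=2n-1$ slots after the deviation. For a responsive rule, this whole sequence has conditional probability at least a constant $c_0>0$.

*Deviation rates cannot detect the majority.* Let $R_t$ be the largest probability that a picked link deviates from a consistent alternating state in slot $t$. The maximum is over all links, both alternating states and all $\sigma$. In every instance, each of the two states is left in slot $t$ with probability at most $R_t$.

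The rule of the link attaining $R_t$ depends on at most one coordinate of $\sigma$. We can choose the other two so that the state from which it deviates is optimal. Thus, in some instance, the consistent optimum is left in slot $t$ with probability at least $R_t/n$.

*The contradiction.* Start each instance in its consistent wrong state, and suppose that all eight converge. For fixed $K$, the probability that $X$ equals $x^*$ throughout the last $K$ slots tends to one. Every link is fully heard during those slots with probability approaching one as $K$ grows. So the probability of being in the consistent optimum also tends to one.

Let $m_t$ be the sum, over the eight instances, of the probability of being in the consistent wrong state. Then $m_t\to0$, and $m_t>0$ by responsiveness. With $c=c_0/(2n)$, the two preceding steps give, for all large $t$,

$$m_t\ge(1-R_t)\,m_{t-1}+cR_{t-M}.$$

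In particular, $R_t\to0$. Hence the positive sequence $\tilde m_t=m_t+c(R_{t-M+1}+\dots+R_t)$ tends to zero. But for all large $t$,

$$\tilde m_t-\tilde m_{t-1}\ge R_t(c-m_{t-1})\ge0,$$

which is a contradiction. ∎

**Proof of Proposition 2.** From any state, consistency is reached within $n$ slots with probability at least $(q/n)^n$. Apart from the initial one, a run of inconsistent states can begin only with a redraw. So, for some $\zeta<1$, the state is inconsistent at slot $t$ with probability

$$O\Big(\zeta^t+\sum_{s\le t}(s+1)^{-\alpha}\zeta^{t-s}\Big)=O(t^{-\alpha}).$$

A redraw from an inconsistent state therefore occurs in slot $t$ with probability $O(t^{-2\alpha})$. From slot $T$ onward, couple the levels with those of the same algorithm run without drops. They agree forever with probability $1-O(T^{1-2\alpha})$.

The drop-free chain satisfies Lemma 2 with $H$ given by (4) for $\bar f=f$, lowered by $\alpha d$. We may take $D=d^*(f)+\alpha d<d$, so this chain converges in probability to $x^*$. Letting $T\to\infty$ completes the proof. ∎
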